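# The Price of Submodularity by Design, with Applications to Monotone Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural models of submodular functions are built so that every choice of weights gives a submodular function. We ask whether any such model can match an unconstrained network of comparable size. We show that this is possible if and only if $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, which would collapse the polynomial hierarchy. Otherwise the loss is polynomial. We construct matroids on $n$ elements, with ranks computable in polynomial time, that no efficiently evaluable architecture guaranteeing submodularity, or even just monotonicity, can approximate within $n^{1/18-\epsilon}$ at polynomial size. The error persists on a constant fraction of the inputs from a samplable distribution. Under the same assumption, the superpolynomial gap between monotone and general circuits extends to every efficient model of monotone computation. Finally, we prove an unconditional bound for layers, such as numerical quadrature, that impose the constraint on a free network of unlimited size. A layer that reads polynomially many bits loses a factor $\tilde\Omega(n^{1/3})$, and a constant factor requires reading $2^{\Omega(n)}$ bits.

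## 1 Introduction

A learned set function is usually passed to an optimizer whose guarantees require monotonicity or submodularity. This has led to architectures that have these properties for all parameter values. Deep submodular functions (DSFs) nest concave functions and nonnegative sums [5]. FlexSubNet, due to De and Chakrabarti [7], learns the concave function by integrating a free network twice. Later models add matroid ranks [4] or minima [14].

The goal of this work is a universal submodular network. De and Chakrabarti name the restriction to concave compositions as a main limitation of their model. No small model can express all submodular functions, since there are too many. The natural goal is therefore relative:

> Is there an architecture that is always submodular, and that approximates every submodular function computed by a small unconstrained network?

Lower bounds for particular architectures cannot settle this question, because a function that defeats one model can be added as a layer to the next.

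### 1.1 Our contributions

**A lower bound for all efficient architectures.** We assume only that the model can be evaluated in polynomial time and that it guarantees its shape constraint.

*— Submodular models.* Unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, every such model of polynomial size loses a factor $n^{1/18-\epsilon}$ on some polynomial-time matroid rank functions. If the inclusion holds, an exact universal model exists (Theorem 2). Each hard target is represented exactly by a polynomial-size unconstrained Deep Set [28], which sums one-hot features and then simulates a Boolean circuit.

*— Monotone and $\alpha$-submodular models.* The same bound holds for models that guarantee only monotonicity. Thus relaxing to monotone $\alpha$-submodularity does not help, for any $\alpha$. Allowing errors on 30% of the data does not help either (Theorem 6).

*— Monotone computation.* Under the same assumption, no efficiently evaluable syntax for monotone Boolean functions simulates general circuits for them with polynomial overhead (Corollary 7).

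**An unconditional lower bound for quadrature layers.** Suppose a deterministic layer imposes the constraint on an arbitrarily large free network. To approximate all matroid ranks within a factor $\beta$, it must read $\frac1n\exp(\Omega(n/(\beta^3\log 2\beta)))$ bits of the network's outputs in some evaluation (Theorem 8). Without the constraint, $O(\log n)$ bits suffice.

## 2 Related work

**Neural submodular functions.** Bilmes and Bai [5] show that DSFs miss some matroid ranks. Bhatt et al. [4] leave the universality of their larger family open. The model of Hosseini et al. [14] represents all monotone set functions when its size is unrestricted. All of these are monotone by design, so our size lower bound covers them.

**Sketching.** Goemans et al. [9] approximate every monotone submodular function within $O(\sqrt n\log n)$ by the square root of a modular function. Balcan and Harvey [3] show that polynomial-size descriptions lose $\tilde\Omega(n^{1/3})$. Their bound applies equally to unconstrained networks, so it does not measure the cost of the constraint. In both of our settings, unconstrained models make no error.

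**Monotone circuits and networks.** Razborov [22] and Tardos [25] separate monotone from general circuits. Mikulincer and Reichman [18] obtain such a separation for threshold networks with nonnegative weights. Hertrich and Loho [12] and Hertrich and Stargalla [13] prove exponential bounds for monotone and input-convex maxout networks. These results are unconditional, and each concerns a specified kind of gate.

**Local reconstruction.** Local filters [23] repair a function using queries to its own values. Our layers may query an arbitrary encoding of the target.

**Techniques.** Hiding a matching of violated pairs follows the testing lower bound of Halevy and Kushilevitz [11]. Dobzinski and Vondrák [8] used list decoding to make hard submodular functions explicit. Our polynomial encoding is a square span program [6], and our decoder starts from Sudan's interpolation method [24]. Proposition 1 abstracts the truncation argument of [3], whose expander matroids we use in Theorem 8. That proof also borrows the use of hypercontractivity against cell probes from [20].

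## 3 Limits of constrained architectures

We first fix the model and state the main theorem. We then design the hard matroids and show how an approximation to them would yield short refutations.

### 3.1 Notation and preliminary results

An *architecture* assigns to each $n$ and each bit string $\theta$ a function $G_\theta:2^{[n]}\to\mathbb R$. The string encodes the topology, weights and activations.

The architecture is *efficient* if, for all $n$ and $s$, a Boolean circuit of size $\mathrm{poly}(n+s)$ computes $G_\theta(S)$ within $1/4$ from $S$ and $\theta\in\{0,1\}^s$. This includes Monte Carlo evaluation, since the coins can be fixed after amplification [1].

It is *constrained* if every $G_\theta$ is monotone, or is nonnegative and submodular. In both cases,

$$G_\theta(S\cap S')\le 2\max\{G_\theta(S),\,G_\theta(S'),\,0\}. \tag{1}$$

Networks certified after training are included: append the certificate to $\theta$, and output zero if it is invalid. An exactly evaluable submodular model with signed values can also be made constrained, by outputting zero whenever its minimum is negative [10].

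We say that $G$ *$\beta$-approximates* $F$ if $F\le G\le\beta F$ on all sets. An architecture *$\beta(n)$-captures* a class if there is a polynomial $p$ with the following property. Every $F$ in the class that has $n$ elements and is computed by a Boolean circuit of size $L$ is $\beta(n)$-approximated by some $G_\theta$ with $|\theta|\le p(n+L)$.

**Matroids from blocks.** Fix a family of nonempty subsets of a finite set $V$, called *blocks*, that includes all singletons, called *points*. Each block $X$ has a positive integer cost $\kappa(X)$, and points cost $1$.

A *down-set* is a family of blocks closed under taking sub-blocks. We write $\langle X\rangle$ for the down-set generated by $X$, and identify $S\subseteq V$ with the down-set of its points. Define integer weights $\omega$ recursively, and then $g$, by

$$\sum_{Y\in\langle X\rangle}\omega(Y)=\kappa(X),\qquad g(D)=\sum_{X\in D}\omega(X).$$

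Thus $g(D)+g(D')=g(D\cup D')+g(D\cap D')$. Let $c(D)$ be the total cost of the maximal blocks of $D$. It is at most the total cost of any generating family.

**Proposition 1.** *Let $m\ge1$ be an integer. Let $\mathcal D$ be a family of down-sets on which $g\ge0$, containing the empty down-set and all one-point down-sets. Suppose $D\cup D'$ and $D\cap D'$ belong to $\mathcal D$ whenever $D,D'\in\mathcal D$ and $g(D),g(D')<m$. Then*

$$\rho(S)=\min\big(\{m\}\cup\{g(D):S\subseteq D\in\mathcal D\}\big) \tag{2}$$

*is a matroid rank function.*

All results of this section are proven in Appendix B.

### 3.2 Characterization of efficient universality

**Theorem 2.** *Fix $0\le\delta<1/18$. The following are equivalent.*

*(a) $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.*

*(b) Some efficient architecture, all of whose members are normalized, monotone and submodular, $1$-captures the class of all such functions.*

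*(c) Some efficient constrained architecture $n^\delta$-captures the class of matroid rank functions.*

Statement (a) collapses the polynomial hierarchy to its third level [27]. If it fails, then Theorem 2 and [9] show that the best factor attainable by design is $n^{\Theta(1)}$.

### 3.3 Design of the hard matroids

**Overview.** It is coNP-hard to check that a given circuit is submodular. This alone does not prove Theorem 2. An architecture may represent the same function in an unrelated way, and checking that two representations agree is itself hard. We therefore arrange that agreement on *random samples* already proves a coNP statement.

Deciding whether a 3-uniform hypergraph $H$ is 2-colorable is NP-complete [17]. From $H$ we build a family of high sets and a family of low sets. If $H$ is colorable, the families can be matched so that each high set lies inside its low partner. If it is not, a polynomial-time matroid gives large rank to every high set and small rank to every low set.

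**Parameters.** Assume $H$ has an edge, and let $d$ be its number of vertices plus its number of edges. For an integer constant $a$, put

$$u=d^a,\qquad m=u^6,\qquad k_1=20du^3,\qquad k_2=200d^2u^5,\qquad M=20m.$$

Let $q$ be the least prime in $[2m,4m]$, and put $\mathbb F=\mathbb F_q$, $V=\mathbb F^3$ and $n=2q^3\le128u^{18}$. Since $18\delta<1$, we can choose $a$, depending only on $\delta$, so that

$$n^\delta k_2\le m/4. \tag{3}$$

In particular, $u\ge800d^2$.

**High and low sets.** For a vector $r$ over $\mathbb F$ indexed by the vertices, list the $d$ linear forms $r_i$, one for each vertex $i$, and $r_i+r_j+r_k$, one for each edge $\{i,j,k\}$. Let $P_r\in\mathbb F[t]$ be the polynomial of degree less than $d$ that takes these values at $t=1,\dots,d$. The polynomials $P_r$ form a vector space $\mathcal L$. Define

$$\begin{aligned}
\mathcal A&=\{(P,Q):P\in\mathcal L,\ \deg Q<2d,\ Q(i)=P(i)^2\text{ for }i\in[d]\},\\
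\mathcal B&=\{(U,W):U\in\mathcal L,\ \deg W<2d,\ W(i)=1-U(i)^2\text{ for }i\in[d]\}.
\end{aligned}$$

Linear algebra allows us to recognize and to sample members of both families in polynomial time. For rational functions $\xi,\eta\in\mathbb F(t)$ and for $(U,W)\in\mathcal B$, put

$$\begin{aligned}
C(\xi,\eta)&=\{(t,\xi(t),\eta(t)):t\in\mathbb F\text{ is not a pole of }\xi\text{ or }\eta\},\\
B(U,W)&=\{(t,x,\,2U(t)x+W(t)):t,x\in\mathbb F\}.
\end{aligned}$$

The *high sets* are the $C(P,Q)$ with $(P,Q)\in\mathcal A$. The *low sets* are the $B(U,W)$.

**Proposition 3.** *(i) If $H$ is not 2-colorable, no $(P,Q)\in\mathcal A$ and $(U,W)\in\mathcal B$ satisfy $Q=2UP+W$. (ii) If $H$ is 2-colorable, there is a bijection $(P,Q)\mapsto(U,W)$ from $\mathcal A$ to $\mathcal B$ with $C(P,Q)\subseteq B(U,W)$.*

**The matroid.** The *height* of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. Besides points, we use two kinds of blocks.

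*— Curves, of cost $k_1$.* These are the *lines* $\{(t_0,x,\lambda x+\lambda'):x\in\mathbb F\}$, and the *sections* $C(\xi,\eta)$ for which $\xi,\eta$ have height at most $3d$ and $(\xi,\eta)\notin\mathcal A$.

*— Surfaces, of cost $k_2$.* These are the low sets.

Let $\mathcal D=\{D:c(D)\le10m\}$, and define $\rho_H$ by Eq. (2).

**Proposition 4.** *If $H$ is not 2-colorable, then $\rho_H$ is a matroid rank function. High sets have rank $m$, and low sets have rank at most $k_2$.*

There are exponentially many blocks, but the relevant ones can be found by list decoding.

**Proposition 5.** *A deterministic polynomial-time algorithm computes $\rho_H(S)$ from $(H,S)$ whenever $H$ is not 2-colorable.*

### 3.4 From approximations to refutations

To cover non-monotone models, we double each element. For $S\subseteq V\times\{\pm1\}$, let $F_H(S)$ be the $\rho_H$-rank of its projection to $V$. This is a matroid rank function on $n$ elements. For $X\subseteq V$ and $\sigma:V\to\{\pm1\}$, write $X^\sigma=\{(v,\sigma(v)):v\in X\}$.

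Let $\mu_H$ be the law of $X^\sigma$, where $\sigma$ is uniform and $X$ is a uniform high set with probability $1/3$ and a uniform low set otherwise. Call $G$ *correct* at $X^\sigma$ if $G(X^\sigma)\ge m$ when $X$ is high, and $G(X^\sigma)\le m/4$ when $X$ is low. By Eq. (3), $G$ is correct at every such set where $F_H\le G\le n^\delta F_H$.

**Theorem 6.** *Suppose an efficient constrained architecture has, for every non-2-colorable $H$, a member of polynomial description length that is correct with probability at least $0.7$ under $\mu_H$. Then $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.*

The proof turns descriptions of length $s$ into nondeterministic circuits of size $\mathrm{poly}(n+s)$. So if non-2-colorability needs such circuits of size $2^{d^{\Omega(1)}}$, the architecture needs $2^{n^{\Omega(1)}}$ bits.

We record two further consequences. The second concerns the Lovász extension $\hat\rho_H$, which [7] suggests as a route to more expressive models.

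**Corollary 7.** *(i) An efficient architecture of monotone Boolean functions that $1$-captures all monotone Boolean functions exists if and only if $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.*

*(ii) Consider any architecture of quasi-convex functions on $\mathbb R^V$ that is efficient on inputs in $\{0,\pm1\}^V$. If members of polynomial description length $n^\delta$-approximate all the submodular norms $z\mapsto\hat\rho_H(|z|)$ (see [2]), then $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.*

## 4 Layers around a free network

Following [26], FlexSubNet imposes a shape constraint by applying a fixed integration rule to a free network. In one variable this gives a universal model. We now ask whether some rule of this kind is universal for submodular functions, when the free network may be arbitrarily large.

We regard the network as a table $h$ of bits. A *$T$-probe layer* assigns to each $S\subseteq[n]$ a decision tree of depth at most $T$, which queries bits of $h$ and outputs a real number $G_h(S)$. Neither the size of the table nor the computation between queries is limited. With a fixed quadrature grid and finite precision, FlexSubNet has this form. The layer is *constrained* if every $G_h$ is monotone, or is nonnegative and submodular.

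**Theorem 8.** *There is a constant $c_0>0$ such that the following holds for all $n\ge2$ and $T,\beta\ge1$. If a constrained $T$-probe layer $\beta$-approximates every matroid rank function on $[n]$, each with a suitable table, then*

$$\beta^3\log(2\beta)\,\log(nT)\ge c_0n.$$

Hence polynomial $T$ forces $\beta=\Omega((n/\log^2n)^{1/3})$, and constant $\beta$ forces $T=2^{\Omega(n)}$. The latter is optimal up to the constant in the exponent, since a layer can read and check an entire rank table.

The proof (Appendix C) finds two tables that agree on their frequently read bits. It then splices them into a table that violates Eq. (1).

## 5 Conclusion

Unless the polynomial hierarchy collapses, every efficient architecture that guarantees monotonicity or submodularity is polynomially far from some easy matroid ranks. Placing a large free network behind a deterministic quadrature layer does not remove the loss. Positive results must therefore assume more about the target than submodularity and small circuits. The best exponent in Theorem 2 remains open, as does the case of targets computed by networks of small constant depth.

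# Appendix

## A Potential limitations of our work

The hard targets are algebraic constructions, so our results do not predict performance on natural data. Parameters are assumed to have finite descriptions. Theorem 8 covers deterministic layers only, whereas Theorems 2 and 6 also cover randomized evaluation. Finally, our bounds concern function values. They do not address supervision that only identifies a best subset of a given size.

## B Proofs of the technical results for Section 3

### B.1 Proof of Proposition 1

The function $\rho$ is integer-valued and monotone, with $\rho(\emptyset)=0$ and $\rho(\{v\})\le1$. It remains to prove submodularity for sets $S,S'$.

If $\rho(S)=m$, it follows from $\rho(S\cup S')\le m$ and $\rho(S\cap S')\le\rho(S')$. The case $\rho(S')=m$ is symmetric. Otherwise, let $D,D'$ attain the minima in Eq. (2). Their union and intersection lie in $\mathcal D$, so

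$$\rho(S\cup S')+\rho(S\cap S')\le g(D\cup D')+g(D\cap D')=\rho(S)+\rho(S').\qquad\blacksquare$$

### B.2 Proof of Proposition 3

Since $9\ne1$ in $\mathbb F$, we have $P_r(i)^2=1$ for all $i\in[d]$ exactly when $r$ is a $\pm1$ coloring with no monochromatic edge.

(i) If $Q=2UP+W$, evaluation at $i\in[d]$ gives $(P(i)-U(i))^2=1$. As $P-U\in\mathcal L$, this yields a proper coloring.

(ii) Given a proper coloring $\chi$, set $U=P-P_\chi$ and $W=Q-2UP$. Then $\deg W<2d$ and

$$W(i)=(P(i)-U(i))^2-U(i)^2=1-U(i)^2\qquad(i\in[d]).$$

The inverse map is $P=U+P_\chi$, $Q=W+2UP$. The identity $Q=2UP+W$ gives the inclusion. ∎

### B.3 Proof of Proposition 4

In B.3 and B.4, $H$ is not 2-colorable.

**Lemma 9.** *Incomparable blocks $X,Y$ satisfy $c(\langle X\rangle\cap\langle Y\rangle)\le\kappa(X)\kappa(Y)/M$.*

*Proof.* If either block is a point, the intersection is empty. For pairs $(\xi,\eta)$ of height at most $3d$, clearing denominators and counting roots gives two facts.

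1. Distinct pairs define sets $C(\xi,\eta)$ that share at most $6d$ points.
2. If $\eta=2U\xi+W$, then $C(\xi,\eta)\subseteq B(U,W)$. Otherwise these sets share at most $8d$ points.

A line meets any block not containing it in at most one point. So if $X$ or $Y$ is a curve, the intersection consists of at most $8d\le20d^2=k_1^2/M$ points.

Now take distinct surfaces $B(U,W)$ and $B(U',W')$. Their common points satisfy $2(U-U')(t)\,x=(W'-W)(t)$. Each of the fewer than $2d$ common roots of $U-U'$ and $W-W'$ contributes a line. If $U=U'$, there are no other common points. Otherwise all the others lie on $C(\xi,\eta)$, where

$$\xi=\frac{W'-W}{2(U-U')},\qquad \eta=2U\xi+W=\frac{UW'-U'W}{U-U'}. \tag{4}$$

Both heights are at most $3d$, and $(\xi,\eta)\notin\mathcal A$ by Proposition 3(i). So $C(\xi,\eta)$ is a curve, and it lies on both surfaces.

Thus the surfaces intersect in a union of at most $2d$ curves. No other curve lies in this union, since every curve has at least $q-6d>16d^2$ points. The cost is therefore at most $2dk_1\le k_2^2/M$. ∎

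**Lemma 10.** *If $c(D)\le M$, then $c(D)(1-c(D)/M)\le g(D)\le c(D)$. Moreover, if $X$ is maximal in $D$ and $D_0$ is generated by the other maximal blocks, then*

$$\kappa(X)\big(1-c(D)/M\big)\le g(D)-g(D_0)\le\kappa(X). \tag{5}$$

*Proof.* We use induction on $c(D)$, the empty case being trivial. Put $E=D_0\cap\langle X\rangle$. By Lemma 9,

$$c(E)\le\kappa(X)c(D_0)/M<\kappa(X)\le c(D).$$

By induction, $0\le g(E)\le c(E)$. Since $g(D)-g(D_0)=\kappa(X)-g(E)$, we obtain Eq. (5). Adding the inductive bounds for $g(D_0)$ gives the bounds for $g(D)$. ∎

Lemma 10 gives $g\ge c/2$ on $\mathcal D$. So if $D,D'\in\mathcal D$ have $g(D),g(D')<m$, both cost less than $2m$, and their union costs less than $4m$. Their intersection is generated by some of their maximal blocks, together with the intersections of incomparable pairs of maximal blocks. By Lemma 9 it costs at most $4m+4m^2/M<5m$. Hence Proposition 1 applies.

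Every block $X$ has $\rho_H(X)\le g(\langle X\rangle)=\kappa(X)$. This bounds the rank of low sets.

A high set $A$ meets every curve or surface in at most $8d$ points, by facts 1 and 2 and Proposition 3(i). So $|A\cap X|\le\kappa(X)$ for all blocks $X$. If $A\subseteq D\in\mathcal D$, then $c(D)\ge|A|=q\ge2m$, and hence $g(D)\ge m$. ∎

### B.4 Proof of Proposition 5

By the greedy algorithm, it suffices to decide whether a set $S$ with $|S|\le m$ is independent. Call a curve or surface $X$ *rich* if $|S\cap X|\ge\kappa(X)/2$.

We use the fact that polynomials in a fixed number of variables over $\mathbb F_{q^e}$ can be factored deterministically in time polynomial in $q$, $e$ and the degree [15, 16].

By linear algebra, find nonzero polynomials $R_1(t,x)$, $R_2(t,y)$ and $R(t,x,y)$ that vanish on $S$, with total degrees at most $2u^3$, $2u^3$ and $2u^2$ respectively. They exist because each has more than $m$ available monomials.

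**Step 1: rich curves.** The $q^3$ lines can be enumerated. Suppose a section $C(\xi,\eta)$ is rich. The numerator of $R_1(t,\xi(t))$ has degree at most $8du^3<k_1/2$, so it vanishes identically. The same holds for $R_2(t,\eta(t))$. Thus $\xi$ and $\eta$ can be read from the irreducible factors of $R_1$ and $R_2$ that are linear in $x$ and in $y$. We test all such pairs.

If some curve contains more than $k_1$ points of $S$, then $S$ is dependent and we stop. From now on,

$$|S\cap C|\le k_1\quad\text{for every curve }C. \tag{6}$$

**Step 2: rich surfaces.** Let $B=B(U,W)$ be rich, and put $R_B(t,x)=R(t,x,2Ux+W)$. If $R_B=0$, then $y-2Ux-W$ divides $R$, and factoring $R$ finds $B$.

Suppose $R_B\ne0$. Its degree is at most $4du^2$, and $|S\cap B|\ge100d^2u^5>4du^2k_1$. So $R_B$ has an irreducible factor $\Gamma$ that vanishes on a set $S_\Gamma\subseteq S\cap B$ with

$$|S_\Gamma|>k_1\deg\Gamma.$$

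Points of $B$ are determined by $(t,x)$. The polynomials $R_1(t,x)$ and $R_2(t,2Ux+W)$ vanish on $S_\Gamma$ and have degree at most $4du^3\le k_1$. By Bézout's theorem, $\Gamma$ divides both. Moreover, $\Gamma$ involves $x$, since otherwise $S_\Gamma$ would lie on one line, contrary to Eq. (6).

Let $\tau$ be a root of $t^q-t-1$, which is irreducible over $\mathbb F$ because $q$ is prime. No nonzero polynomial over $\mathbb F$ of degree less than $q$ vanishes at $\tau$. Hence $\Gamma(\tau,x)$ is nonconstant, and $R_1(\tau,x)$ and $R_2(\tau,y)$ are nonzero. Let $x_0$ be a root of $\Gamma(\tau,x)$ in an algebraic closure, and put

$$y_0=2U(\tau)x_0+W(\tau). \tag{7}$$

Then $R_1(\tau,x_0)=0$ and $R_2(\tau,y_0)=0$.

We claim that $(U,W)$ is the only solution of Eq. (7) in polynomials over $\mathbb F$ of degrees less than $d$ and $2d$. Suppose $(U',W')$ is another. Then $U'\ne U$, and $x_0=\xi(\tau)$ for $\xi$ as in Eq. (4). The numerator of $\Gamma(t,\xi(t))$ has degree at most $8d^2u^2<q$ and vanishes at $\tau$, so it is zero.

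Write $\xi=\xi_0/\xi_1$ in lowest terms. By Gauss's lemma, $\Gamma$ is a scalar multiple of $\xi_1x-\xi_0$. Therefore $S_\Gamma\subseteq C(\xi,2U\xi+W)$. This set is a curve by Eq. (4) and Proposition 3(i), which contradicts Eq. (6) and proves the claim.

The following search therefore finds $B$. For each irreducible factor of $R_1(\tau,x)$ over $\mathbb F(\tau)$, adjoin a root $x_0$. For each root $y_0$ of $R_2(\tau,y)$ in $\mathbb F(\tau,x_0)$, solve Eq. (7) as an $\mathbb F$-linear system in the coefficients of $U$ and $W$. If the solution is unique, test whether it gives a rich surface. All these fields have degree at most $2u^3q$ over $\mathbb F$, so the search takes polynomial time.

**Step 3: the rich blocks are cheap.** By Lemma 9 and Eq. (6), two distinct rich blocks of the same cost $\kappa$ share at most $\kappa^2/M$ points of $S$. Suppose there were $j=\lceil3m/\kappa\rceil$ of them. Then $3m\le j\kappa\le4m$, and inclusion–exclusion would give

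$$|S|\ge\frac{j\kappa}{2}-\frac{(j\kappa)^2}{2M}\ge1.5m-0.4m>m.$$

So the rich curves cost less than $3m$ in total, and so do the rich surfaces.

Let $\mathcal R$ consist of all points, all rich blocks, and all curves lying on two rich surfaces. Curves of the last kind are given explicitly in the proof of Lemma 9, and they cost at most $(3m)^2/M<m$ in total. Hence the non-point members of $\mathcal R$ cost at most $7m$.

**Step 4: a minimum cut.** Since $S\in\mathcal D$ and $g(S)=|S|\le m$, some $D\in\mathcal D$ containing $S$ has $g(D)=\rho_H(S)$. Every maximal non-point block $X$ of $D$ is rich. Otherwise, replacing $X$ by the points of $S\cap X$ would not increase $c$, and would decrease $g$ by Eq. (5). So $D$ is generated by members of $\mathcal R$.

Conversely, consider a minimizer of $g$ among the down-sets that contain $S$ and are generated by members of $\mathcal R$. It has no maximal point outside $S$, since deleting one would decrease $g$. So it costs at most $8m$ and lies in $\mathcal D$. This minimum therefore equals $\rho_H(S)$.

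Define $\omega'$ on $\mathcal R$ by $\sum_{Y\in\mathcal R,\,Y\subseteq X}\omega'(Y)=\kappa(X)$. It agrees with $\omega$ on points and curves. On a surface $B$, it equals $\omega(B)$ plus the weights of the curves in $B$ that are not in $\mathcal R$.

If $D$ is generated by members of $\mathcal R$, each curve of $D\setminus\mathcal R$ lies on exactly one surface of $D$. Hence $g(D)=\sum_{X\in D\cap\mathcal R}\omega'(X)$. It remains to find a minimum-weight down-set containing $S$ in the polynomial-size poset $\mathcal R$. This is a closure problem, which is solved by one minimum cut [21]. ∎

### B.5 Proof of Theorem 6

Given $H$ and a proposed $\theta$, consider the following test. Sample $X^\sigma\sim\mu_H$ and evaluate $G_\theta(X^\sigma)$ within $1/4$. The test passes if $X$ is high and the result is at least $m-1/4$, or if $X$ is low and the result is at most $m/4+1/4$.

If $H$ is not 2-colorable, some short $\theta$ passes with probability at least $0.7$.

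Suppose $H$ is 2-colorable, and let $\theta$ be arbitrary. Take a uniform high set $A$ and its partner $B\supseteq A$ from Proposition 3(ii). Then $B$ is a uniform low set. Choose $\sigma$ uniformly, and let $\sigma'$ equal $\sigma$ on $A$ and $-\sigma$ elsewhere.

Conditioned on $A$, the signing $\sigma'$ is also uniform. So a random member of the triple $(A^\sigma,B^\sigma,B^{\sigma'})$ has law $\mu_H$. Since $A^\sigma=B^\sigma\cap B^{\sigma'}$, Eq. (1) shows that all three can pass only if

$$m-\tfrac12\le2\left(\tfrac m4+\tfrac12\right),$$

which is false. Thus every $\theta$ passes with probability at most $2/3$.

Repeat the test polynomially many times, sampling with fair coins and negligible bias, and accept if a fraction at least $0.68$ pass. In each of the two cases, the error probability can be made smaller than the reciprocal of the number of pairs $(H,\theta)$ of the relevant lengths. By a union bound, one coin sequence then works for all these cases.

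Take that sequence and the evaluation circuits as advice, and take $\theta$ as the witness. This places the coNP-complete problem of non-2-colorability in $\mathsf{NP/poly}$. ∎

### B.6 Proofs of Theorem 2 and Corollary 7

**Theorem 2.** The circuits that compute normalized monotone submodular functions form a language in $\mathsf{coNP}$. Under (a), its members have polynomial-size certificates that polynomial-size circuits can check. Let $\theta$ consist of a circuit and a certificate. Let $G_\theta$ be the circuit's function if the certificate is valid, and zero otherwise. This proves (b).

Clearly (b) implies (c). Under (c), Propositions 4 and 5 show that each $F_H$ has an $n^\delta$-approximation of polynomial description length. By Eq. (3) it is correct with probability one, so Theorem 6 gives (a). ∎

**Corollary 7.** For (i), the construction just given proves the "if" direction. Conversely, Boolean values can be recovered exactly by rounding, so the functions $mG_\theta$ form an efficient constrained architecture. The indicator of $F_H(S)=m$ is monotone and computable in polynomial time, and $m$ times this indicator is correct with probability one. Theorem 6 applies.

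For (ii), identify $X^\sigma$ with the vector $\sigma\mathbf 1_X$, at which the norm equals $\rho_H(X)$. The proof of Theorem 6 uses Eq. (1) only on the triple $(A^\sigma,B^\sigma,B^{\sigma'})$. The first vector is the midpoint of the other two, so quasi-convexity supplies the required inequality. ∎

## C Proof of Theorem 8

Put $r=\lfloor4\beta\rfloor+1$, $K=120r^2$, $b=\lfloor n/(240r^3)\rfloor$ and $\ell=rb$. If $b<10$, then $n=O(\beta^3)$ and we are done. Otherwise put $N=2^{b-8}-1$ and $V=[\ell]\times[K]$, and identify $V\times\{\pm1\}$ with a subset of $[n]$.

**Step 1: random matroids.** A *word* is a subset of $V$ with one element in each row $\{i\}\times[K]$. A list of words is *expanding* if any $j\le5r$ of its entries cover at least $j(\ell-b/2)$ elements.

Reveal the $j\ell$ elements of $j$ independent uniform words one at a time. Each repeats an earlier element with conditional probability at most $j/K$. For $j\le5r$, the Chernoff bound shows that there are at least $jb/2$ repetitions with probability at most

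$$(2ejr/K)^{jb/2}\le2^{-jb}.$$

So $N+1$ uniform words fail to be expanding with probability at most $\sum_{j\ge1}(N+1)^j2^{-jb}=1/255$.

Call a list of $N$ words *good* if appending a uniform word gives an expanding list with probability at least $3/4$. By Markov's inequality, at least half of all lists are good.

Given a good list, take as blocks the points and its words, with each word costing $b$. A down-set with point set $X$ and $j$ words has $g=|X|-j(\ell-b)$. Let $\mathcal D$ consist of the down-sets with $j\le4r$, and put $m=\ell$. Expansion gives $g\ge jb/2$ on $\mathcal D$, so $g<m$ implies $j<2r$. Proposition 1 now gives a matroid in which every listed word has rank at most $b$.

If appending a word keeps the list expanding, that word is independent. Indeed, a member of $\mathcal D$ that contains its points and $j\ge1$ listed words has

$$g\ge(j+1)(\ell-b/2)-j(\ell-b)\ge\ell,$$

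and the case $j=0$ is immediate. Thus at least $3/4$ of all words are independent.

Double the elements as in Section 3.4, and make the rest of $[n]$ loops. For each good list, fix a table that $\beta$-approximates the resulting rank function.

**Step 2: frequently read bits.** Let $A$ be a *random half* of a signed word $B^\sigma$, obtained by keeping each element independently with probability $1/2$. For a fixed table and an index $z$, let $p_z(B^\sigma)$ be the probability that the evaluation at $A$ reads $z$. Let $\bar p_z$ be its mean over uniform $B$ and $\sigma$. Then $\sum_z\bar p_z\le T$.

With $\gamma=1/(4\log_2(4K))$, we claim that

$$\mathbb E\,p_z(B^\sigma)^2\le\bar p_z^{\,1+\gamma}. \tag{8}$$

Let $\mathrm T_\varrho$ be the operator that multiplies the degree-$k$ part of the orthogonal (Efron–Stein) decomposition by $\varrho^k$. The General Hypercontractivity Theorem [19, Chapter 10] concerns products of finite probability spaces whose outcomes all have probability at least $\lambda$. It states that

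$$\|\mathrm T_\varrho f\|_2\le\|f\|_{v/(v-1)}\qquad\text{if }v>2\text{ and }0\le\varrho\le\lambda^{1/2-1/v}/\sqrt{v-1}.$$

The rows of $A$ are independent, and we may take $\lambda=1/(4K)$. In one row, conditional expectation given $B^\sigma$ sends a function $\phi$ to $x\mapsto(\phi(x)+\phi(\text{absent}))/2$. This map preserves constants and means. On mean-zero functions it multiplies the squared norm by at most $1/2$.

Let $f(A)$ indicate that $z$ is read. Tensorizing gives $\mathbb E\,p_z^2\le\|\mathrm T_{1/\sqrt2}f\|_2^2$. The choice $v=2/(1-\gamma)$ is allowed, since $\lambda^\gamma/(v-1)\ge2^{-1/4}\cdot\frac35>\frac12$. This proves Eq. (8).

Put $\varepsilon=(1024T^3)^{-1/\gamma}$. Call $z$ *heavy* if $\bar p_z\ge\varepsilon$, and *light* otherwise. By Eq. (8),

$$\mathbb E\max_{z\text{ light}}p_z(B^\sigma)\le\Big(\sum_{z\text{ light}}\bar p_z^{\,1+\gamma}\Big)^{1/2}\le(T\varepsilon^\gamma)^{1/2}=\frac1{32T}. \tag{9}$$

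The *signature* of a table is its set of heavy indices, together with their bits. There are at most $T/\varepsilon$ heavy indices, and the decision trees mention fewer than $2^{n+T}$ indices in total. So there are at most $2^s$ signatures, where $s=(n+T+2)T/\varepsilon$.

Hence some class $\mathcal C$ of good lists, whose tables share a signature, contains at least a $2^{-s-1}$ fraction of all lists.

**Step 3: splicing two tables.** Fix one list in $\mathcal C$, with table $h^*$, and let $p_z$ refer to $h^*$. Call a word $B$ *typical* if it is independent in the matroid of this list and

$$\mathbb E_\sigma\max_{z\text{ light}}p_z(B^\sigma)\le\frac1{8T}.$$

By Step 1, Eq. (9) and Markov's inequality, at least half of all words are typical.

Suppose some list in $\mathcal C$, with table $h$, contains a typical word $B$. Draw a uniform $\sigma$ and a random half $A$ of $B^\sigma$. Obtain $B^{\sigma'}$ by reversing the signs of the elements outside $A$. Then $A=B^\sigma\cap B^{\sigma'}$, and the pairs $(A,B^\sigma)$ and $(A,B^{\sigma'})$ have the same law.

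The evaluation of $G_h(B^\sigma)$ reads at most $T$ indices, and $h$ agrees with $h^*$ on heavy indices. So, with probability at least $7/8$, the evaluations of $G_h(B^\sigma)$ and $G_{h^*}(A)$ read no common index at which the tables differ. The same holds with $B^{\sigma'}$ in place of $B^\sigma$. Also, $|A|\ge\ell/2$ with probability at least $1/2$. Fix an outcome in which all three events occur.

Let $h^\circ$ equal $h$ on the indices read by $G_h(B^\sigma)$ and $G_h(B^{\sigma'})$, and equal $h^*$ elsewhere. All three evaluations are unchanged under $h^\circ$. Therefore

$$G_{h^\circ}(A)\ge\ell/2>2\beta b,\qquad G_{h^\circ}(B^\sigma)\le\beta b,\qquad G_{h^\circ}(B^{\sigma'})\le\beta b.$$

This contradicts Eq. (1).

So the lists in $\mathcal C$ contain only atypical words, which gives $2^{-s-1}\le2^{-N}$. Hence $2^{b-8}\le s+2$, and so $b=O(\log(2\beta)\log(nT))$. Since $b=\Omega(n/\beta^3)$, the theorem follows. ∎
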